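# Stochastic Non-Convex Optimization on a Compact Manifold Has Complexity Exponent $3-13/d+O(d^{-2})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian variance reduction finds an $\varepsilon$-stationary point with $\mathcal O(\min\{n^{1/2}\varepsilon^{-2},\varepsilon^{-3}\})$ oracle calls. This rate is regarded as optimal because it equals a Euclidean lower bound. We show that it is not optimal on any fixed compact manifold, and we determine the possible saving to first order in $1/d$, where $d$ is the dimension. Our algorithm, R-TRAP, has online complexity $\tilde{\mathcal O}(\varepsilon^{-\alpha_+(d)})$, and every randomized algorithm needs $\tilde\Omega(\varepsilon^{-\alpha_-(d)})$ calls to find an $\varepsilon$-stationary point no worse than its initial point. Both exponents are explicit and equal $3-13/d+O(d^{-2})$. The optimal exponent is exactly $2$ for $d\le5$ and is strictly between $2$ and $3$ for $d\ge7$. For finite sums, R-TRAP saves a power of $\varepsilon$ for every $n$. The lower bound permits unlimited reuse of samples and holds even when every sample has bounded gradient and Hessian.

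## 1. Introduction

Principal component analysis, low-rank matrix completion and many other learning problems are posed on spheres, Stiefel manifolds or Grassmannians. We study

$$
\min_{x\in\mathcal M} f(x):=\begin{cases}\frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)},\\ \mathbb E[f_\xi(x)]&\text{(online)},\end{cases}\tag{1}
$$

where $f$ is smooth and non-convex and $\mathcal M$ is a compact Riemannian manifold of dimension $d$.

Riemannian SGD (Bonnabel, 2013) has online complexity $\mathcal O(\varepsilon^{-4})$. Riemannian SVRG lowers this to $\mathcal O(\varepsilon^{-10/3})$, and recursive estimators lower it to $\mathcal O(\varepsilon^{-3})$ (Zhang et al., 2016; Zhou et al., 2021; Han & Gao, 2021). The SERENA framework of Liu et al. (2025) analyzes these estimators together and obtains $\mathcal O(\min\{n^{1/2}\varepsilon^{-2},\varepsilon^{-3}\})$.

The evidence that this rate is optimal comes from Euclidean lower bounds (Fang et al., 2018; Arjevani et al., 2023; see also Peng et al., 2026). The hard instance for $\varepsilon^{-3}$ needs both dimension and diameter to grow as $\varepsilon\to0$, so it does not fit in a given Grassmannian.

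With an *exact* oracle, bounded domains of fixed dimension are known to help. Vavasis (1993) warm-starts gradient descent from a grid. Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023) confine the gradient flow by cuts. A recent preprint (arXiv:2612.42959) combines the random sampling of Aldous (1983) with descent and exploration on the cube.

These ideas suggest that some saving is possible in (1), but they do not determine its size. In the stochastic problem, the price of comparing two values or two gradients depends on the distance between the points. We therefore ask: *what is the oracle complexity of (1) on the manifold where it is posed?*

Define

$$
\alpha_+(d)=\begin{cases}2,&d\le5,\\[2pt] 3-\dfrac{13d-20}{d^2+7d-12},&d\ge6,\end{cases}
\qquad
\alpha_-(d)=\begin{cases}2,&d\le6,\\[2pt] 2+\dfrac{(d-4)(d-5)(d-6)}{d^3-2d^2-15d+42},&d\ge7.\end{cases}
$$

Our contributions are as follows.

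- We give an algorithm with online complexity $\tilde{\mathcal O}(\varepsilon^{-\alpha_+(d)})$ on every compact manifold. It also improves the finite-sum rate polynomially for every $n$.
- We prove the lower bound $\tilde\Omega(\varepsilon^{-\alpha_-(d)})$ on every compact manifold. To our knowledge, this is the first lower bound above $\varepsilon^{-2}$ for variance reduction on a fixed compact manifold.
- Both exponents equal $3-13/d+O(d^{-2})$. For $d\le5$ they are both $2$, so finding a stationary point costs about as much as estimating one gradient. This is impossible for $d\ge7$.

Our constants depend on $\mathcal M$ and can be exponential in $d$, whereas those of SERENA have no explicit dimension dependence. The results concern oracle complexity as $\varepsilon\to0$, and we do not claim a practical speedup.

## 2. Preliminaries

Throughout, $\mathcal M$ is smooth, compact, connected and without boundary. For $x,y\in\mathcal M$, fix a minimizing geodesic from $x$ to $y$. Its initial vector is $\operatorname{Log}_xy$, so that $\operatorname{Exp}_x(\operatorname{Log}_xy)=y$, and parallel transport along it is $P_x^y$. A finite sum is the case in which $\xi$ is uniform on $\{1,\dots,n\}$.

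**Definition 2.1** ($\varepsilon$-solution and IFO complexity). Given an initial point $x_0$, an *$\varepsilon$-solution* is a point $x$ with $\|\operatorname{grad}f(x)\|\le\varepsilon$ and $f(x)\le f(x_0)$. One call to the incremental first-order oracle (IFO) returns $(f_\xi(x),\operatorname{grad}f_\xi(x))$ at a chosen point. The algorithm may use a fresh sample, any earlier sample, or, for a finite sum, any index.

The condition $f(x)\le f(x_0)$ excludes answers such as a maximizer, which always exists on a compact manifold. Theorem 5.3 also treats the problem without this condition.

### 2.1. Assumptions

**Assumption 2.2.** Each $f_\xi$ is $C^1$, $\mathbb E\operatorname{grad}f_\xi=\operatorname{grad}f$, and for all $x,y$,

$$
\mathbb E\|\operatorname{grad}f_\xi(x)-\operatorname{grad}f(x)\|^2\le\sigma^2,\qquad
\mathbb E\|\operatorname{grad}f_\xi(y)-P_x^y\operatorname{grad}f_\xi(x)\|^2\le L^2\operatorname{dist}(x,y)^2 .
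$$

The second condition is the usual mean-squared smoothness. Liu et al. (2025) state a first-moment version, but their variance bounds use the second moment.

*Notations.* Constants $c,C$ and those hidden in $\mathcal O$ and $\asymp$ depend only on $\mathcal M,L,\sigma$. We take $\varepsilon$ small and put $\Lambda=\log(1/\varepsilon)$. Tildes hide powers of $\Lambda$. The closed ball is $B(x,R)$. For the upper bounds, we rescale so that $L,\sigma\le1$ and normalize $f(x_0)=0$.

## 3. Stored Multilevel Estimator

A recursive estimator attaches its batches to iterations. We attach them to locations and keep them, so that revisiting a region is free. The telescoping below is that of multilevel Monte Carlo for parametric integration (Heinrich & Sindambiwe, 1999). Nested reference points were used in non-convex optimization by Zhou et al. (2018).

Let $\rho_j=2^{-j}\operatorname{diam}\mathcal M$ and $\mathcal N_0=\{x_0\}$. Let $\mathcal N_j$ be a maximal $\rho_j$-separated set containing $\mathcal N_{j-1}$. Every point is within $\rho_j$ of $\mathcal N_j$. By volume comparison, a ball of radius $R\ge\rho_j$ contains at most $C(R/\rho_j)^d$ points of $\mathcal N_j$.

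Let $J$ be the first level with $\rho_J\le\varepsilon/16$. We also fix a level $K$, to be chosen later, and write

$$w=\rho_K\ge\varepsilon,\qquad h=w^2 .$$

The *parent* of a level-$j$ point is a fixed nearest point of $\mathcal N_{j-1}$. Following parents from a net point $x$ gives its *ancestors* $p_j\in\mathcal N_j$, which satisfy $\operatorname{dist}(x,p_j)\le2\rho_j$. Put

$$
V_j(x,\xi)=P_{p_j}^x\operatorname{grad}f_\xi(p_j),\qquad
T_j(x,\xi)=f_\xi(p_j)+\langle\operatorname{grad}f_\xi(p_j),\operatorname{Log}_{p_j}x\rangle,
$$

with $V_{-1}=0$ and $T_{-1}=f_\xi(x_0)$. Then

$$
\operatorname{grad}f(x)=\sum_{j=0}^J\mathbb E[V_j-V_{j-1}]\quad(x\in\mathcal N_J),\qquad
f(x)=\sum_{j=0}^K\mathbb E[T_j-T_{j-1}]\quad(x\in\mathcal N_K).\tag{2}
$$

Each level-$j$ point owns a gradient batch of size $b_j=\lceil C\Lambda^3\rho_j^2/\varepsilon^2\rceil$. If $j\le K$, it also owns a value batch of size $b_j'=\lceil C\Lambda^3\rho_j^4/h^2\rceil$. When a batch is first needed, we query its samples at the owner and at the owner's parent, and store the answers.

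Define $\hat g(x)$ and $\hat f(x)$ by replacing the $j$-th expectation in (2) with a coordinatewise median of means over the corresponding batch of $p_j$. For a finite sum, a batch of size at least $n$ is replaced by the exact average.

**Lemma 3.1.** *With probability at least $1-\varepsilon/2$, we have $\|\hat g-\operatorname{grad}f\|\le\varepsilon/8$ on all of $\mathcal N_J$ and $|\hat f-f|\le h$ on all of $\mathcal N_K$.*

**Lemma 3.2.** *(a) Consider a sequence in $\mathcal N_J$ whose successive distances sum to at most $\ell$. Evaluating $\hat g$ along it costs $\tilde{\mathcal O}(\varepsilon^{-2}(1+\ell))$ calls. The cost is also $\tilde{\mathcal O}(\varepsilon^{-2}(1+\ell^{(d-2)/(d-1)}))$ if $d\ge2$, and $\tilde{\mathcal O}(n+\ell\sqrt n/\varepsilon)$ for a finite sum.*

*(b) Let $\bar d=\max\{d,4\}$. Evaluating $\hat f$ at $m$ points costs $\tilde{\mathcal O}(m^{1-4/\bar d}h^{-2})$ calls.*

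## 4. The R-TRAP Framework

The algorithm confines a descent path to a small set of net points, then starts a final descent from the best point of that set. The lemmas of this section assume the event of Lemma 3.1.

### 4.1. Descent

The procedure $\mathrm{Descend}(x)$ repeats the following step $\lceil324h/\varepsilon^2\rceil$ times and returns the last point.

- If $\|\hat g(x)\|\le7\varepsilon/8$, halt the whole algorithm and output $x$.
- Otherwise, replace $x$ by a point of $\mathcal N_J$ nearest to $\operatorname{Exp}_x\big(-\tfrac\varepsilon4\hat g(x)/\|\hat g(x)\|\big)$.

Make $\mathcal N_K$ a graph by joining points at distance at most $5w$. A *shadow* of $x\in\mathcal M$ is a vertex $q\in B(x,2w)$ with $\hat f(q)\le f(x)+3h$.

**Lemma 4.1.** *Every point has a shadow. Each step of Descend has length at most $\varepsilon$ and lowers $f$ by at least $\varepsilon^2/36$. If Descend halts, its output has gradient norm at most $\varepsilon$.*

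### 4.2. Traps

For $\Omega\subseteq\mathcal N_K$, call $(y,\Omega)$ a *trap* if $\Omega$ contains a shadow of $y$ and every vertex outside $\Omega$ that is adjacent to $\Omega$ has $\hat f>f(y)+7h$. Thus $(y,\mathcal N_K)$ is always a trap. A trap remains one after *pruning*, which discards the connected components of $\Omega$ that miss $B(y,2w)$.

For $S\subseteq\Omega$, the procedure $\mathrm{Refine}(y,\Omega,S)$ finds a minimizer $z$ of $\hat f$ on $S\cup(\Omega\cap B(y,2w))$. It returns $z$ and $y'=\mathrm{Descend}(z)$.

**Lemma 4.2.** *Let $(y,\Omega)$ be a trap. All descent iterates in Refine satisfy $f\le f(y)+4h$. If Refine does not halt, then $f(y')\le f(y)$, and $(y',\Omega')$ is a trap whenever*

$$\{q\in\Omega:\hat f(q)<\hat f(z)\}\subseteq\Omega'\subseteq\Omega .$$

*In particular, Refine halts if $S=\Omega$.*

---
**Algorithm 1** R-TRAP

1. Set $y=\mathrm{Descend}(x_0)$.
2. Let $S$ consist of $\lceil|\mathcal N_K|^{1/2}\log(2/\varepsilon)\rceil$ independent uniform vertices.
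3. Set $(z,y')=\mathrm{Refine}(y,\mathcal N_K,S)$.
4. By breadth-first search, find the union $\Omega$ of the components of $\{\hat f<\hat f(z)\}$ that meet $B(y',2w)$. Abort as soon as more than $|\mathcal N_K|^{1/2}$ vertices of $\Omega$ are found.
5. Run $\mathrm{Refine}(y',\Omega,\Omega)$.

---

Steps 2–5 follow the pattern of sampling, descent and exploration that arXiv:2612.42959 uses with an exact oracle. For $d\le5$ we also use a variant based on the cut-and-flow method of Bubeck & Mikulincer (2020), given in Appendix A.

## 5. Complexity Analysis

All proofs are in Appendix B.

### 5.1. Upper Bounds

**Theorem 5.1.** *Under Assumption 2.2, R-TRAP returns an $\varepsilon$-solution with probability at least $1-\varepsilon$. For a suitable choice of $h$ and variant, its IFO complexity is*

$$
\begin{cases}
\tilde{\mathcal O}\big(\varepsilon^{-\alpha_+(d)}\big)&\text{(online, or finite-sum with any }n),\\[2pt]
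\tilde{\mathcal O}\big((n^{1/2}\varepsilon^{-2})^{1-4/(\bar d+8)}\big)&\text{(finite-sum with }n\le\varepsilon^{-2}).
\end{cases}
$$

*Remark 5.2.* Since $f$ has a critical point, $\|\operatorname{grad}f\|\le L\operatorname{diam}\mathcal M$ everywhere. The same bounds therefore hold for the criterion $\mathbb E\|\operatorname{grad}f(x)\|\le\varepsilon$ used by Liu et al. (2025).

### 5.2. Lower Bounds

**Theorem 5.3.** *Fix $\mathcal M$ and $L,\sigma>0$. Consider the online problem, or the finite-sum problem with any $n\ge\varepsilon^{-2}$. Any randomized algorithm that returns an $\varepsilon$-solution with probability at least $2/3$ on every instance needs*

$$\tilde\Omega\big(\varepsilon^{-\alpha_-(d)}\big)$$

*IFO calls. This remains true if every sample is $C^2$ with $\|\operatorname{grad}f_\xi\|\le\sigma$ and $\|\operatorname{Hess}f_\xi\|\le L$.*

*If the condition $f(x)\le f(x_0)$ is dropped, the same bound holds on spheres, and the bound $\tilde\Omega(\varepsilon^{-\alpha_-(\lceil d/2\rceil)})$ holds on every $\mathcal M$.*

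| Dimension $d$ | $\le5$ | 6 | 7 | 10 | 20 | 85 | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| R-SPIDER, SERENA | 3 | 3 | 3 | 3 | 3 | 3 | 3 |
| **R-TRAP** | **2** | **2.121** | **2.174** | **2.304** | **2.545** | **2.861** | $3-13/d+O(d^{-2})$ |
| **Lower bound** | **2** | **2** | **2.033** | **2.173** | **2.484** | **2.855** | $3-13/d+O(d^{-2})$ |

*Table 1.* Rounded exponents of $1/\varepsilon$ in the online problem. The Grassmannian $\mathrm{Gr}(5,22)$ in the experiments of Liu et al. (2025) has dimension 85.

*Remark 5.4.* The coefficient $13$ has two sources. With a budget $Q\approx\varepsilon^{-3}$, trapping reduces the decrease that descent must deliver to about $Q^{-4/d}\approx\varepsilon^{12/d}$. Storing batches saves a further factor of about $\varepsilon^{1/d}$. Theorem 5.3 shows that no other saving exists at this order.

## 6. Conclusion

On a fixed compact manifold, the exponent $3$ of recursive variance reduction can always be lowered, and the optimal exponent is $3-13/d+O(d^{-2})$. Conversely, no single exponent below $3$ works on all spheres or on all Grassmannians.

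We have not determined the exact exponent for $d\ge6$, and we do not know whether it equals $2$ when $d=6$. The optimality of the finite-sum bound for $n<\varepsilon^{-2}$ is also left open.

## References

- Aldous, D. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- arXiv:2612.42959. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.
- Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control*, 2013.
- Bubeck, S., Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.
- Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
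- Han, A., Gao, J. Improved variance reduction methods for Riemannian non-convex optimization. *IEEE TPAMI*, 2021.
- Heinrich, S., Sindambiwe, E. Monte Carlo complexity of parametric integration. *J. Complexity*, 1999.
- Hollender, A., Zampetakis, M. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Liu, Y., Chen, M., Ji, C., Zhang, H., Wang, R. SERENA: a unified stochastic recursive variance reduced gradient framework for Riemannian non-convex optimization. *ICML*, 2025.
- Peng, Y., Tang, Z., Jia, W. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Vavasis, S. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Zhang, H., Reddi, S., Sra, S. Riemannian SVRG: fast stochastic optimization on Riemannian manifolds. *NeurIPS*, 2016.
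- Zhou, D., Xu, P., Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
- Zhou, P., Yuan, X.-T., Yan, S., Feng, J. Faster first-order methods for stochastic non-convex optimization on Riemannian manifolds. *IEEE TPAMI*, 2021.

# A. Specific Algorithm for $d\le5$

Let $\operatorname{inj}\mathcal M$ denote the injectivity radius.

---
**Algorithm 2** R-TRAP with cuts

1. Set $y=\mathrm{Descend}(x_0)$, $\Omega=\mathcal N_K$ and $R=\operatorname{diam}\mathcal M$.
2. While $R\ge100w$:
   - Cover $\Omega$ by $\mathcal O(1)$ open balls of radius $\min\{R/10,\operatorname{inj}\mathcal M/2\}$.
   - Let $S$ be the vertices of $\Omega$ within $5w$ of one of their boundary spheres.
   - Set $(z,y)=\mathrm{Refine}(y,\Omega,S)$.
   - Replace $\Omega$ by $\Omega\setminus S$, prune it, and halve $R$.
3. Run $\mathrm{Refine}(y,\Omega,\Omega)$.

---

Either algorithm outputs $x_0$ if it aborts, meets an empty minimization, or ends without halting.

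# B. Missing Proofs

## B.1. Proofs for Sections 3 and 4

**Proof of Lemma 3.1.** Assumption 2.2 gives $\|V_j-\operatorname{grad}f_\xi(x)\|_{L^2}\le2\rho_j$. Integrating along the geodesic from $p_j$ to $x$ and applying Minkowski's inequality gives $\|T_j-f_\xi(x)\|_{L^2}\le2\rho_j^2$. For $j\ge1$, the increments in (2) therefore have variances at most $C\rho_j^2$ and $C\rho_j^4$. For $j=0$ the same bounds follow from the variance assumption.

A median of means estimates the mean of a scalar with variance $s^2$ to accuracy $a$, with failure probability $\delta$, from $C\max\{1,s^2/a^2\}\log(1/\delta)$ samples. Apply this with $a=\varepsilon/(8\sqrt d(J+1))$ for gradients and $a=h/(K+1)$ for values.

Regard all batches as drawn in advance. There are polynomially many triples of a point, a level and a coordinate, and $J=\mathcal O(\Lambda)$. A union bound finishes the proof. The event covers all net points, so adaptivity causes no difficulty. ∎

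**Proof of Lemma 3.2.** (a) The sequence is covered by $1+\ell/\rho_j$ balls of radius $\rho_j$. It therefore has at most $C\min\{\rho_j^{-d},1+\ell/\rho_j\}$ ancestors at level $j$, each costing $\tilde{\mathcal O}(\rho_j^2/\varepsilon^2)$. This gives the first bound. The other two follow from

$$\min\{\rho^{2-d},\ell\rho\}\le\ell^{(d-2)/(d-1)},\qquad \min\{n,\rho^2/\varepsilon^2\}\le\sqrt n\,\rho/\varepsilon .$$

(b) There are at most $C\min\{m,\rho_j^{-\bar d}\}\le Cm^{1-4/\bar d}\rho_j^{-4}$ ancestors at level $j$, each costing $\tilde{\mathcal O}(\rho_j^4/h^2)$. ∎

**Proof of Lemma 4.1.** By Jensen's inequality, $f$ is $1$-smooth along geodesics. Write $g=\|\operatorname{grad}f(x)\|$.

Move a length $w$ from $x$ along the negative gradient, or in any direction if $g=0$. The endpoint has value at most $f(x)-wg+h/2$ and gradient norm at most $g+w$. A vertex $q$ within $w$ of this endpoint has $f(q)\le f(x)+2h$, so it is a shadow.

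The halting claim follows from Lemma 3.1. If a step is taken, then $g\ge3\varepsilon/4$ and $\langle\operatorname{grad}f,\hat g/\|\hat g\|\rangle\ge g-\varepsilon/4\ge2g/3$. The step and the rounding have total length at most $\varepsilon/4+\varepsilon/16$. They change $f$ by at most

$$
-\frac{\varepsilon g}6+\frac{\varepsilon^2}{32}+\Big(g+\frac\varepsilon4\Big)\frac\varepsilon{16}+\frac{\varepsilon^2}{512}\le-\frac{15\varepsilon^2}{512}\le-\frac{\varepsilon^2}{36}.\qquad∎
$$

**Proof of Lemma 4.2.** The minimization includes a shadow of $y$, so $f(z)\le\hat f(z)+h\le f(y)+4h$. Later iterates have smaller values.

Choose a shadow for each iterate, using $z$ as its own shadow. Successive shadows are within $4w+\varepsilon\le5w$ of each other, and all have $\hat f\le f(y)+7h$. By the trap property they stay in $\Omega$.

If Descend does not halt, then $f(y')\le f(z)-9h\le\hat f(z)-8h\le f(y)$. The chosen shadow of $y'$ thus has $\hat f<\hat f(z)$ and belongs to $\Omega'$.

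Consider a vertex outside $\Omega'$ and adjacent to it. If it lies in $\Omega$, then $\hat f\ge\hat f(z)\ge f(y')+8h$ there. Otherwise $\hat f>f(y)+7h\ge f(y')+7h$. Hence $(y',\Omega')$ is a trap.

If $S=\Omega$, we could take $\Omega'=\emptyset$, which contains no shadow. So Refine must halt in that case. ∎

## B.2. Proof of Theorem 5.1

Work on the event of Lemma 3.1. The first descent either outputs an $\varepsilon$-solution or reaches $f(y)\le f(x_0)-9h$. By Lemma 4.2, both algorithms maintain a trap, all later iterates have value below $f(x_0)$, and the last Refine halts.

*Algorithm 1.* Condition on all batches. An abort in Step 4 requires $S$ to miss the $\lceil|\mathcal N_K|^{1/2}\rceil$ vertices with the lowest $\hat f$. This has probability at most $\varepsilon/2$.

The graph has bounded degree, so $\hat f$ is evaluated at $\tilde{\mathcal O}(|\mathcal N_K|^{1/2})=\tilde{\mathcal O}(h^{-\bar d/4})$ vertices. By Lemma 3.2(b), this costs $\tilde{\mathcal O}(h^{-(\bar d+4)/4})$. There are at most three descents, each of length $\mathcal O(h/\varepsilon)$.

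For $d\ge6$, the total cost is

$$\tilde{\mathcal O}\Big(h^{-(d+4)/4}+\varepsilon^{-2}+\varepsilon^{-2}(h/\varepsilon)^{(d-2)/(d-1)}\Big).$$

Taking $h\asymp\varepsilon^{4(3d-4)/(d^2+7d-12)}$ gives the exponent $(d+4)(3d-4)/(d^2+7d-12)=\alpha_+(d)$.

For a finite sum with $n\le\varepsilon^{-2}$, put $A=\sqrt n\,\varepsilon^{-2}$. The total cost is $\tilde{\mathcal O}(h^{-(\bar d+4)/4}+n+Ah)$. Take $h\asymp A^{-4/(\bar d+8)}$ and use $n\le A^{2/3}\le A^{1-4/(\bar d+8)}$. Both choices of $h$ satisfy $w\ge\varepsilon$.

*Algorithm 2, for $d\le5$.* Take $h\asymp\varepsilon$. No edge of $\Omega\setminus S$ crosses a boundary sphere, so each component lies in one covering ball. After pruning, the diameter is at most $4R/10+4w\le R/2$. Thus $\operatorname{diam}\Omega\le R$ throughout, and there are $\mathcal O(\Lambda)$ rounds.

Each boundary sphere is a uniformly Lipschitz image of a Euclidean sphere of bounded radius. Hence the points evaluated in a round have $\mathcal O(\rho_j^{1-d})$ ancestors at each level $j\le K$. They cost

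$$\tilde{\mathcal O}\Big(h^{-2}\sum_j\rho_j^{5-d}\Big)=\tilde{\mathcal O}(\varepsilon^{-2}).$$

Each descent has length $\mathcal O(1)$ and costs $\tilde{\mathcal O}(\varepsilon^{-2})$. The final $\Omega$ has $\mathcal O(1)$ vertices, so evaluating it costs $\tilde{\mathcal O}(\varepsilon^{-2})$ as well. ∎

## B.3. Proof of Theorem 5.3

We reduce the theorem to a statement in a Euclidean ball.

**Proposition B.1.** *For each $d\ge1$ there are $c,C,\delta>0$ with the following property. For small $\varepsilon$, there is a random online instance $(F_\xi)$ on $\mathbb R^d$, with mean $F$, such that:*

1. *Each $F_\xi-|x|^2$ vanishes for $|x|\ge8$, is bounded by $C$, and has $C^2$ norm at most $C\Lambda$.*
2. *Any algorithm making at most $c\,\varepsilon^{-\alpha_-(d)}/\Lambda^2$ calls outputs a point with $|\nabla F|\le\delta\varepsilon$ with probability at most $0.6$.*
3. *For $n$ independent samples, $\mathbb E\sup_x\big|\frac1n\sum_i\nabla F_{\xi_i}(x)-\nabla F(x)\big|\le C/\sqrt n$.*

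**Proof of Theorem 5.3 from Proposition B.1.** Choose a chart containing $B(0,9)$. Let $f_\xi=F_\xi$ on that ball, and extend all samples by one fixed smooth function that exceeds $64$ outside it. Take $|x_0|=8$. Then $\{f\le f(x_0)\}$ lies in the chart, and a query to $f_\xi$ can be simulated by one query to $F_\xi$.

Dividing by $C\Lambda$ gives the required gradient and Hessian bounds. An $\varepsilon'$-solution of the rescaled problem, with $\varepsilon'=c\varepsilon/\Lambda$, satisfies $|\nabla F|\le\delta\varepsilon/2$. Property 2 gives the online bound.

For finite sums, take $n\ge(\varepsilon')^{-2}$ independent samples as the components. By property 3 and Markov's inequality, the gradient of their average is uniformly within $\delta\varepsilon/2$ of $\nabla F$ with probability $1-o(1)$. A finite-sum algorithm with success probability $2/3$ would therefore contradict property 2.

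Now drop the value condition, and fix a Morse function on $\mathcal M$. Near each critical point it has the form

$$\text{const}\pm c\Big(|x|^2+\sum_i\pm y_i^2\Big),\qquad x\in\mathbb R^k,\quad k=\lceil d/2\rceil .$$

On a sphere, use the height function and $k=d$. By rescaling, these disjoint charts can contain any prescribed coordinate ball.

Take the instance of Proposition B.1 in dimension $k$. In each chart add $\pm c\,\theta(|y|/R)(F_\xi(x)-|x|^2)$, with the same leading sign. Here $\theta$ is the cutoff defined in B.3.1 and $R$ is a large constant. Where $R\le|y|\le2R$, the $y$-gradient has norm at least $c(2R-C/R)\ge c$. Where $|y|\le R$, the $x$-gradient is $\pm c\nabla F(x)$. Outside the modified sets, the gradient is bounded below. Every nearly stationary point thus yields one for $F$, and the same reduction applies. ∎

For $d\le6$, Proposition B.1 is the standard two-point bound. Take $F_\xi=|x|^2+\xi x_1\theta(|x|)$, where $\xi\in\{\pm1\}$ has mean $\varepsilon$ or $-\varepsilon$, each with probability $1/2$. A point with $|\nabla F|\le\varepsilon/2$ reveals the sign of the mean. Each sample contributes $\mathcal O(\varepsilon^2)$ to the Kullback–Leibler (KL) divergence, so Pinsker's inequality gives property 2. The other properties are immediate.

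From now on $d\ge7$, and symbols from the upper bound are redefined.

As in the lower bounds of Vavasis (1993) and Bubeck & Mikulincer (2020), we hide a long descending trench. Our trench repeatedly widens into an almost flat plate with a small random exit. A slope of size $\varepsilon$ points to the exit, but it varies so slowly that smooth noise conceals it.

### B.3.1. Parameters and a long tube

Let $\chi(v)=(1+e^{1/v-1/(1-v)})^{-1}$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. Since $\chi'=\chi(1-\chi)(v^{-2}+(1-v)^{-2})$,

$$8\chi(1-\chi)\le\chi'\le C_p\,\chi^{1-1/p}\quad\text{for every }p>1.\tag{3}$$

Write $\chi_{[a,b]}(s)=\chi(\frac{s-a}{b-a})$ and $\theta(v)=\chi(2-v)$. Thus $\theta=1$ for $v\le1$ and $\theta=0$ for $v\ge2$. Set

$$
\gamma=\frac{(d-5)(d-6)}{d^3-2d^2-15d+42},\qquad P=\lceil\varepsilon^{-\gamma}\rceil,\qquad r=\frac1{100P},\qquad \ell=\frac{P^{d-3}}2,
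$$

$$
h=4\varepsilon\ell,\qquad w=\sqrt h,\qquad t=r^{4(d-3)/(d-6)},\qquad N=\Big\lfloor\frac{\ell}{100r}\Big\rfloor,\qquad \mathsf p=\varepsilon^2r^{d-4}\asymp\varepsilon^{\alpha_-(d)} .
$$

There will be $N$ plates of extent $r$ and thickness $t$, joined by corridors of width $w$. Substitution gives

$$
\frac{\varepsilon^2}{r^2}\asymp N\mathsf p,\qquad \frac{h^2t^{d-6}}{r^{d-2}}\asymp\mathsf p,\qquad \frac wr\Big(\frac wt\Big)^{d-2}\asymp\frac{\varepsilon^2}{r^2}.\tag{4}
$$

The last relation is the identity

$$\frac{d-5}2=\gamma\Big[\frac{(d-1)(d-3)}2-1+\frac{4(d-2)(d-3)}{d-6}\Big].$$

It also gives $(w/t)^{d-2}\asymp\varepsilon^2/(rw)=\mathcal O(\sqrt\varepsilon)$. Thus $w/t$ and $t/r$ are bounded by positive powers of $\varepsilon$. Moreover $\ell r\to\infty$.

Choose a smooth $\kappa$ on $[-1,\ell]$, with derivatives bounded independently of $\varepsilon$, such that:

- $\kappa(s)=s^2$ for $s\le4$, and $1/\ell\le\kappa'\le10$ for $s\ge4$;
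- $\kappa'=1/\ell$ on $[5,\ell-2]$, and $\kappa'=1$ on $[\ell-1,\ell]$.

In particular $\kappa\le38$. Let $\mathcal T=\{(s,u)\in[-1,\ell]\times\mathbb R^{d-1}:|u|\le30r\}$.

**Lemma B.2.** *There are an embedding $\Phi:\mathcal T\to\{|x|<7\}$ and a smooth function $G$ on $\mathbb R^d$ that equals $|x|^2$ outside $\Phi(\mathcal T)$. The derivatives of $\Phi$ and $\Phi^{-1}$ of orders one to three are bounded by $C$. In the coordinates $(s,u)$:*

1. *For $s\le1$, $\Phi$ is the identity and $G=s^2+|u|^2$.*
2. *For $s\ge1/2$, $\partial_sG=(1+\mathcal O(r))\kappa'(s)$.*
3. *For $5\le s\le\ell-2$ and $|u|\le10r$, $G=\kappa(s)$.*
4. *For $i=1,2,3$, $|\nabla^iG|\le Cr^{1-i}$.*

*Proof.* The torus $(\mathbb R/\mathbb Z)^{d-2}$ embeds as a two-sided hypersurface of the unit sphere $\mathbb S^{d-1}$. Fix a collar embedding $\iota:(-1,1)\times(\mathbb R/\mathbb Z)^{d-2}\to\mathbb S^{d-1}$. For $s\ge2$, put $\bar s=s\chi_{[5/2,3]}(s)$ and

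$$
\Phi(s,u)=\sqrt{\kappa(s)+u_1}\;\iota\Big(u_2;\ s,\ u_3+\frac{\bar s}{P},\ \dots,\ u_{d-1}+\frac{\bar s}{P^{d-3}}\Big).
$$

This is a shear with bounded derivatives, followed by a fixed local diffeomorphism.

On $1\le s\le2$, connect this formula to the identity as follows. Join the two axes by a smooth arc with $|\Phi(s,0)|=s$. After reflecting the first argument of $\iota$ if necessary, the transverse frames at the two ends have the same orientation, so they extend along the arc. Extend affinely along this frame, and patch with the two end formulas by a partition of unity in $s$. This part is independent of $\varepsilon$, and its differential is invertible along the axis. The derivative bounds follow.

For small $r$, the part $s\le4$ is embedded. The part $s\le3$ is separated from the part $s\ge4$ by the value of $|x|$. Suppose two points with $s,s'\ge3$ have the same image. Then $k=s-s'$ is an integer with $|k|<P^{d-3}$, and $k/P^i$ is within $60r<1/P$ of an integer for $i=1,\dots,d-3$. By induction $P^i$ divides $k$. Hence $k=0$, and the two points coincide.

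Finally, on the tube set

$$G=|x|^2-\chi_{[3,4]}(s)\big(1-\chi_{[\ell-1,\ell]}(s)\big)\,\theta\big(|u|/(10r)\big)\,u_1 .$$

The correction depends on $s$ only where $\kappa'\ge1$, and its $s$-derivative is $\mathcal O(r)$. Since $|x|^2=\kappa(s)+u_1$ for $s\ge2$, the four properties follow. ∎

We identify $\mathcal T$ with its image. Gradient norms in the two coordinate systems are comparable.

### B.3.2. The random objective

Write $u=(y,z)\in\mathbb R\times\mathbb R^{d-2}$. For $j=1,\dots,N$, let $s_j=6+50rj$ and $\chi^j_{[a,b]}=\chi_{[s_j+ar,\,s_j+br]}$. Draw the following independently and uniformly:

$$\tau_j\in[s_j-r,s_j+r],\qquad y_j\in[-r/4,r/4],\qquad o_j\in B(0,r),\qquad o_j'\in B(0,t/4),$$

where the balls lie in $\mathbb R^{d-2}$. The vector $o_j$ is the offset of plate $j$. Put $z_j=o_j+o_j'$ and $\bar a_j=(y_j,z_j)$. The exit of plate $j$ is $a_j=(\tau_j,\bar a_j)$. Set $\bar a_0=0$.

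*Cross-sections.* Trench $j$ has center

$$c_j(s)=\bar a_{j-1}+\chi^j_{[-25,-20]}(s)\big((0,o_j)-\bar a_{j-1}\big).$$

Its widths $(\omega_j^y,\omega_j^z)$ interpolate from $(w,w)$ to $(r,t)$ with weight $\chi^j_{[-20,-15]}(s)$. For $j=1$, they start from $(r,r)$ instead. With $W_j=\operatorname{diag}(\omega^y_j,\omega_j^zI)$, define

$$\nu_j=|W_j^{-1}(u-c_j)|,\qquad\Theta_j=\theta(\nu_j).$$

All these functions $\Theta_j$ are supported in $|u|\le4r$. For $s_j-15r\le s\le s_j+25r$, both $\Theta_j$ and $\Theta_{j+1}$ are independent of $s$. In that range the support of $\Theta_{j+1}$ lies in $\{\nu_j<1/2\}$, where $\Theta_j=1$.

*Depths.* Define the digging rates

$$e_j=e_j^{\rm in}-4\varepsilon\big(\chi^j_{[-3,-2]}+\chi^j_{[2,3]}\big),\qquad e^{\rm in}_j=8\varepsilon\,\chi_{[\tau_{j-1}-3w,\ \tau_{j-1}-2w]}\quad(j\ge2).$$

For $j=1$, take $e_1^{\rm in}=2h\mu$. Here $\mu\ge0$ is smooth with bounded derivatives, vanishes near $-1$, is at least $3/4$ on $[-\frac12,\frac12]$, equals $\kappa'$ on $[\frac12,5]$, and equals $1/\ell$ afterwards. Put

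$$
E_j(s)=\int_{-1}^se_j,\qquad H_j=\sum_{i\le j}E_i(\ell),\qquad\eta_j=\chi^j_{[15,20]},\qquad A_j=E_j+H_{j-1}\eta_{j-1}-H_j\eta_j,
$$

with $H_0=0$ and $A_0=0$. Then $0\le A_j\le Ch$, and $A_j=0$ for $s\ge s_j+20r$. The factor $\eta_j$ hands the accumulated depth from trench $j$ to trench $j+1$.

*Slopes toward the exits.* Fix a smooth nondecreasing $q$ on $[0,\infty)$ that equals $v^2$ for $v\le3$ and is constant for $v\ge4$. Set

$$
D_j=\sqrt{(s-\tau_j)^2+(y-y_j)^2+t^2q(|z-z_j|/t)+w^2},\qquad
\phi_j=-\varepsilon\,\theta\Big(\frac{|u|}{5r}\Big)\int_{D_j}^\infty\theta\Big(\frac v{5r}\Big)dv .
$$

This term vanishes unless $|s-s_j|\le11r$, and $|\partial_s\phi_j|\le\varepsilon$. Because $q$ saturates, $\phi_j$ carries no information about $o_j$ away from the plate.

The objective is

$$F=hG+(1-h)\chi(|x|-7)|x|^2-\sum_{j=1}^NA_j\Theta_j+\sum_{j=1}^N\phi_j ,$$

where both sums are extended by zero outside $\mathcal T$.

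**Lemma B.3.** *There is a constant $\delta>0$ such that every point with $|\nabla F|\le\delta\varepsilon$ lies in $\mathcal T$ and satisfies $|z-o_N|\le2t$.*

*Proof.* Outside $\mathcal T$ we have $|x|\ge30r$, so $|\nabla F|\ge60hr\ge\varepsilon$. Inside $\mathcal T$ we use the coordinates $(s,u)$.

*The start, $s\le5$.* Here $F=hG-A_1\theta(|u|/r)$.

- If $s\le-1/2$, then $\partial_sF\le-h$.
- If $|s|\le1/2$ and $|u|\le r$, then $\partial_sF=2h(s-\mu)\le-h/2$.
- If $|s|\le1/2$ and $|u|>r$, the derivative along $u/|u|$ is at least $2hr\ge\varepsilon$.
- If $1/2\le s\le5$, then $\partial_sF=h\kappa'(1+\mathcal O(r)-2\Theta_1)$, with $h\kappa'\ge4\varepsilon$. Its absolute value is at least $\varepsilon$ unless $\Theta_1\in[\frac14,\frac34]$. In that case $A_1\ge h$ and (3) give $|\nabla_uF|\ge h/r-Ch\ge\varepsilon$.

*The outer shell and the end.* Suppose $s\ge5$ and $|u|\ge10r$, or suppose $s\ge s_N+11r$. Then $\partial_sF\ge h\partial_sG\ge3\varepsilon$.

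In the two remaining cases, $hG=4\varepsilon s+\text{const}$.

*Corridors.* Let $s_{j-1}+11r\le s\le s_j-11r$, with lower endpoint $5$ when $j=1$. Only trenches $j-1$ and $j$ can be present, and $E_j\ge\varepsilon r$. On the support of $\Theta_j$, let

$$X=\partial_s+\big(c_j'+W_j'W_j^{-1}(u-c_j)\big)\cdot\nabla_u,$$

and let $X=\partial_s$ elsewhere. This field is bounded, satisfies $X\Theta_j=0$, and equals $\partial_s$ wherever $A_{j-1}\neq0$. Hence

$$XF=4\varepsilon-8\varepsilon\Theta_j+H_{j-1}\eta_{j-1}'(\Theta_{j-1}-\Theta_j).$$

The last term is nonnegative, so $XF\ge2\varepsilon$ if $\Theta_j\le1/4$. If $\Theta_j>1/4$, then

$$XF=-4\varepsilon+(1-\Theta_j)A_j',\qquad|\nabla_uF|\ge2(1-\Theta_j)A_j/\omega_j^y .$$

We claim that $\omega_j^yA_j'\le CA_j$. We have $A_j'=8\varepsilon+H_{j-1}\eta_{j-1}'$, and the first term is controlled by $E_j\ge\varepsilon r$. Where $\eta_{j-1}'\ne0$ the width is $w$. By (3) and Young's inequality,

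$$wH_{j-1}\eta_{j-1}'\le C_pH_{j-1}\big(\eta_{j-1}+(w/r)^p\big)\le C(H_{j-1}\eta_{j-1}+\varepsilon r)$$

for a sufficiently large constant $p$. This proves the claim. It follows that $4\varepsilon\le|XF|+C|\nabla_uF|\le C|\nabla F|$.

*Plates.* Let $|s-s_j|\le11r$. Omitting trench $j+1$ when $j=N$,

$$\partial_sF=4\varepsilon-e_j\Theta_j-e_{j+1}\Theta_{j+1}+\partial_s\phi_j .$$

If $\Theta_j\le1/4$, then $\Theta_{j+1}=0$ and $\partial_sF\ge\varepsilon$. This proves the assertion for $j=N$.

Suppose that $j<N$, $\Theta_j>1/4$ and $|\nabla F|\le\delta\varepsilon$. Let $Y=(u-\bar a_j)\cdot\nabla_u$ and $\varrho=|u-\bar a_j|\le3r$. The three terms of

$$YF=-A_jY\Theta_j-E_{j+1}Y\Theta_{j+1}+Y\phi_j\tag{5}$$

are nonnegative, so each is at most $\delta\varepsilon\varrho$. Indeed, where $\Theta_j<1$, convexity gives $Y\nu_j\ge\nu_j(u)-\nu_j(\bar a_j)\ge1/2$. Together with (3), this shows $-Y\Theta_j\ge1-\Theta_j$. Since $A_j\ge\varepsilon r$, we obtain $1-\Theta_j\le3\delta$. Therefore

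$$(4\varepsilon-e_j)+\partial_s\phi_j-e_{j+1}\Theta_{j+1}=\mathcal O(\delta\varepsilon).\tag{6}$$

Each of the first two terms is zero or has the sign of $s-\tau_j$, and their sum is at most $5\varepsilon$.

- If $s\le\tau_j-w$, all three terms in (6) are nonpositive, so each is $\mathcal O(\delta\varepsilon)$.
- If $s>\tau_j-w$, then $e_{j+1}=8\varepsilon$ and $E_{j+1}\ge8\varepsilon w$. The middle term of (5) and (3) give $\Theta_{j+1}(1-\Theta_{j+1})\le\delta$. By (6), $\Theta_{j+1}$ cannot be close to $1$. Hence $\Theta_{j+1}=\mathcal O(\delta)$, which forces $\varrho\ge w$.

In both cases the point $x=(s,u)$ satisfies $|x-a_j|\ge w$ and

$$|4\varepsilon-e_j|+|\partial_s\phi_j|=\mathcal O(\delta\varepsilon).$$

For small $\delta$, this forces $|s-s_j|<3r$. Then $D_j<5r$ and $|z-z_j|<3t$, so near $x$,

$$\phi_j=\varepsilon\sqrt{|x-a_j|^2+w^2}+\text{const}.$$

Consequently

$$\frac{\varepsilon}{\sqrt2}|x-a_j|\le(s-\tau_j)\partial_s\phi_j+Y\phi_j=\mathcal O(\delta\varepsilon)|x-a_j|,$$

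which is false for small $\delta$. ∎

### B.3.3. What the Hessian reveals

For $j<N$, form $F^{(j)}$ from $F$ by three changes:

- delete $\phi_j$;
- delete $A_i\Theta_i$ for all $i>j$;
- for all $i>j$, replace $\phi_i$ by $\phi_i^\circ$, in which the function $q$ is replaced by its maximum.

The function $F^{(j)}$ does not depend on $(\tau_j,y_j)$, on $o_i'$ for $i\ge j$, or on $o_i$ for $i>j$. Let $\mathbb E_j$ average over these variables with all others fixed. The zones $Z_j=\mathcal T\cap\{s_j-11r\le s\le s_j+30r\}$ are disjoint.

**Lemma B.4.** *The functions $F$ and $F^{(j)}$ have second derivatives bounded by $C$ and third derivatives bounded by $C/\varepsilon$. For every $x$,*

$$\mathbb E_j\big|\nabla^2(F-F^{(j)})(x)\big|^2\le\pi_j(x):=C\,\mathsf p\,\big(1+N\Lambda\mathbf 1_{Z_j}(x)\big).$$

*Proof.* The $k$-th derivatives of the centers and widths are $\mathcal O(r^{1-k})$. Also $A_i^{(k)}=\mathcal O(h(\omega_i^z)^{-k})$. Direct differentiation gives

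$$
|\nabla^k(A_i\Theta_i)|\le Ch(\omega_i^z)^{-k}\ \ (k\le3),\qquad
|\nabla\phi_i|+|\nabla^2\phi_i|\le C\varepsilon/D_i,\qquad|\nabla^3\phi_i|\le C\varepsilon/w^2 .
$$

The bounds for $\phi_i$ also hold for $\phi_i^\circ$. By Lemma B.2, they remain valid in Euclidean coordinates. At each point only two trenches and one slope term can be present. Since $\omega_i^z,D_i\ge w\ge\varepsilon$, the first assertion follows, and for the second we may bound each term separately.

*The term $\phi_j$.* It is supported in $Z_j$. Averaging $\varepsilon^2/D_j^2$ over the two variables $(\tau_j,y_j)$ gives $\mathcal O(\Lambda\varepsilon^2/r^2)=\mathcal O(N\Lambda\mathsf p)$ by (4).

*The terms $\phi_i-\phi_i^\circ$ for $i>j$.* Such a term vanishes unless $|z-z_i|\le4t$. On that set its Hessian is $\mathcal O(\varepsilon/|z-z_i|)$. The density of $z_i$ is $\mathcal O(r^{2-d})$, so the mean square is $\mathcal O(\varepsilon^2t^{d-4}r^{2-d})$. This is $\mathcal O(\mathsf p)$ by (4), because $\varepsilon t\le h$.

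*Trench $i>j$, where $s\ge s_i-20r$.* Its center is $(0,o_i)$, so it contains the given point with probability $\mathcal O((\omega_i^z/r)^{d-2})$. The mean square is $\mathcal O(h^2(\omega_i^z)^{d-6}r^{2-d})$. This is $\mathcal O(\mathsf p)$, because $\omega_i^z\le t$.

*Trench $i>j$, where $s<s_i-20r$.* Its width is $w$ and its Hessian is $\mathcal O(1)$. Its center is a convex combination of $\bar a_{i-1}$ and $(0,o_i)$, with weights depending only on $s$.

- If the second weight is at least $1/2$, average over $o_i$. The probability of containing the point is $\mathcal O((w/r)^{d-2})=\mathcal O(\mathsf p)$.
- If the first weight is larger and $i>j+1$, averaging over $o_{i-1}$ gives the same bound.
- Otherwise $i=j+1$, and this part of the trench lies in $Z_j$. Averaging over $(y_j,o_j')$ gives probability $\mathcal O\big(\frac wr(\frac wt)^{d-2}\big)=\mathcal O(N\mathsf p)$ by (4). ∎

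### B.3.4. Individually smooth noise

We encode the objective in the biases of random signs. Peng et al. (2026) also use weakly biased signs, in growing dimension. Here the signs multiply wavelets.

There exist compactly supported orthonormal wavelet bases of $L^2(\mathbb R^d)$ of class $C^3$ whose wavelets are orthogonal to all polynomials of degree at most two (Daubechies, 1992, with tensor products). Fix one. Start it at a constant level $k_0$ at which all supports have diameter below one, and keep only the basis functions whose supports meet $B(0,7)$.

Normalize a level-$k$ function as $\psi_\lambda(x)=4^{-k}\psi(2^kx-m)$. Its gradient is $\mathcal O(2^{-k})$ and its Hessian is $\mathcal O(1)$. Each point belongs to $\mathcal O(1)$ supports per level.

For smooth $U$ supported in $B(0,7)$, write $U=\sum_\lambda\hat U_\lambda\psi_\lambda$. Then

$$
|\hat U_\lambda|^2\le\frac C{|Q_\lambda|}\int_{Q_\lambda}|\nabla^2U|^2,\qquad|\hat U_\lambda|\le C2^{-k}\|\nabla^3U\|_\infty .\tag{7}
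$$

For a wavelet, $Q_\lambda$ is a supporting cube of side $\mathcal O(2^{-k})$. The bounds follow by subtracting a polynomial and applying Poincaré's inequality twice, or Taylor's theorem. For a scaling function, take $Q_\lambda=B(0,8)$ and use the compact support of $U$.

Let $F_\circ=\big(h+(1-h)\chi(|x|-7)\big)|x|^2$ and $U=F-F_\circ$. By Lemma B.4 and (7), there is a constant $C_1$ with $|\hat U_\lambda|\le\frac12C_1\min\{1,2^{-k}/\varepsilon\}$. Define

$$m_k=C_1\min\{1,2^{-k/2}\varepsilon^{-3}\},\qquad F_\xi=F_\circ+\sum_\lambda m_{k(\lambda)}\,\xi_\lambda\psi_\lambda,$$

where the $\xi_\lambda\in\{\pm1\}$ are independent with means $\beta_\lambda=\hat U_\lambda/m_{k(\lambda)}\in[-\frac12,\frac12]$.

Since $\sum_km_k=\mathcal O(\Lambda)$, the series converges in $C^2$ and has mean $F$. Property 1 of Proposition B.1 follows. By Hoeffding's inequality, the largest error among the $\mathcal O(2^{kd})$ empirical sign means at level $k$ has expectation $\mathcal O(\sqrt{k/n})$. Summing with weights $m_k2^{-k}$ proves property 3.

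Define $\beta^{(j)}_\lambda$ in the same way from $F^{(j)}$.

### B.3.5. Completion of the proof of Proposition B.1

Strengthen the oracle so that a query at $x$ reveals every sign $\xi_\lambda$ of the queried sample with $x\in\operatorname{supp}\psi_\lambda$. These signs determine the value and the gradient.

The KL divergence between two signs with means $\beta,\beta'\in[-\frac12,\frac12]$ is at most $2(\beta-\beta')^2$. At levels with $2^k>\varepsilon^{-6}$, all means are at most $2^{-k/2}\varepsilon^2$ in absolute value. Hence (7) and Lemma B.4 give

$$
\mathbb E_j\sum_{\lambda:\,x\in\operatorname{supp}\psi_\lambda}2\big(\beta_\lambda-\beta_\lambda^{(j)}\big)^2\le I_j(x):=C\varepsilon^4+\sum_{\substack{\lambda:\,x\in\operatorname{supp}\psi_\lambda\\2^{k(\lambda)}\le\varepsilon^{-6}}}\frac C{|Q_\lambda|}\int_{Q_\lambda}\pi_j .\tag{8}
$$

The function $I_j$ is deterministic. The zones are disjoint, the last sum has $\mathcal O(\Lambda)$ terms, and $\varepsilon^4\le C\mathsf p$. Therefore

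$$\frac1{N-1}\sum_{j<N}I_j(x)\le C\Lambda^2\mathsf p\qquad\text{for every }x.$$

Consider an algorithm making at most $c/(\Lambda^2\mathsf p)$ queries $x_1,x_2,\dots$ to the random instance. If $c$ is small, some fixed $j<N$ satisfies $\mathbb E\sum_iI_j(x_i)\le10^{-3}$.

Modify the algorithm to stop, with an arbitrary output, just before this sum would exceed $10^{-2}$. By Markov's inequality, the modification changes the run with probability at most $0.1$.

For fixed values of all parameters, let $\mathbb P$ and $\mathbb P^{(j)}$ be the laws of the modified run when its samples come from $F$ and from $F^{(j)}$. By the chain rule, $\mathrm{KL}(\mathbb P^{(j)}\|\mathbb P)$ is the $\mathbb P^{(j)}$-expected sum of the divergences of the newly revealed signs. A sign revealed a second time contributes nothing, so this covers sample reuse.

The law $\mathbb P^{(j)}$ does not depend on the variables averaged by $\mathbb E_j$. We may therefore apply (8) at each query point, and the stopping rule gives

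$$\mathbb E_j\,\mathrm{KL}(\mathbb P^{(j)}\|\mathbb P)\le10^{-2}.$$

By the inequalities of Pinsker and Jensen, the two laws have mean total variation distance below $0.08$.

Under $\mathbb P^{(j)}$ the output is independent of $o_N$. It lies in the set of Lemma B.3 with probability $\mathcal O((t/r)^{d-2})=o(1)$. The original algorithm therefore succeeds with probability at most $0.18+o(1)$. Since $\mathsf p\asymp\varepsilon^{\alpha_-(d)}$, this proves property 2, and with it Proposition B.1 and Theorem 5.3. ∎
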